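\documentclass[11pt]{article}
\usepackage{fullpage,parskip}
\usepackage[T1]{fontenc}
\usepackage[authoryear,round]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\Law}{\operatorname{Law}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\med}{\operatorname*{median}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\Normal}{\mathcal{N}}
\newcommand{\va}{\mathbf{a}}
\newcommand{\vg}{\mathbf{g}}
\newcommand{\vh}{\mathbf{h}}
\newcommand{\vr}{\mathbf{r}}
\newcommand{\vs}{\mathbf{s}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
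\newcommand{\vw}{\mathbf{w}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\vz}{\mathbf{z}}
\newcommand{\vxi}{\boldsymbol{\xi}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{model}{Model}
\newtheorem{problem}{Problem}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\title{The Minimax Sample Complexity of Flow Matching\\Between Markov Processes, for Every Mixing Profile}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{kumar2026} learn a conditional flow between two Markov processes from one trajectory of each, and bound the velocity error of least squares over a finite class. Their upper and lower bounds do not match in the accuracy, the class size, the moment constant, or the confidence. We determine the trajectory length that this problem requires, for an arbitrary stationary-average mixing time $\tau(\cdot)$. With $N$ candidates, noise level $\nu$, and fourth-moment constant $\kappa$, squared error $\epsilon$ at confidence $1-\delta$ takes
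\[
 \frac{\nu^2}{\epsilon}\log\frac N\delta
 \;+\;\kappa\,\tau(1/\kappa)\log\frac N\delta
 \;+\;\sup_{\delta\le\alpha\le1/2}\tau(\alpha)\frac{\log(1/\delta)}{\log(1/\alpha)}
\]
transitions, up to universal constants multiplying this expression, $\kappa$, and $\delta$. Least squares attains this length, and no estimator improves on it. A median-of-means estimator attains it under a variance bound in place of sub-Gaussian noise, and satisfies an oracle inequality when the class is misspecified. The main tool is an occupation inequality for Markov chains that depends only on the mixing profile and loses no logarithmic factor.
\end{abstract}

\section{Introduction}

Flow matching learns a transport map by regression \citep{lipman2023,liu2023}. \citet{kumar2026} apply it to the transitions of two Markov processes, and obtain a map that turns a new source trajectory into a trajectory with the target dynamics. Training uses one recording of each process. In their motivating applications, such as adapting a neural decoder to a new subject, the length of these recordings is a main cost.

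Their main theorem concerns least squares over $N$ candidate velocities, one of which is correct. It assumes conditionally sub-Gaussian noise of level $\nu$ and a fourth-moment constant $\kappa$. It guarantees squared error $\epsilon$ with probability $1-\delta$ once the number $m$ of transitions satisfies
\begin{equation}
 m\gtrsim\kappa K\max\Big\{1,\frac{\nu^2}{\epsilon}\Big\}\log\frac{6KN}{\delta},
 \qquad K\asymp\tau\Big(\frac{\delta}{3m}\Big),
 \label{eq:old}
\end{equation}
where $\tau(\alpha)$ is the mixing time at tolerance $\alpha$. Their lower bound, for two candidates, is $m\gtrsim\tau(1/4)\log(1/\delta)$. The gap is wide. When correlations decay like $1/\ell$ or more slowly, no value of $m$ satisfies \eqref{eq:old}.

Work on dependent regression shows, under other hypotheses, that mixing need not multiply $1/\epsilon$ once the trajectory exceeds a \emph{burn-in} length \citep{ziemann2022,ziemann2024}. The cost of dependence then lies in the burn-in, for which these works give sufficient conditions. We therefore ask:

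\textit{For a given mixing profile, how long must the two trajectories be, as a function of \textbf{all} the parameters of the problem?}

We answer with upper and lower bounds that agree up to universal constants for every profile.

\paragraph{Our approach.}
The usual analysis couples all spaced observations to independent copies. Every coupling must succeed, so the spacing is at least $\tau(\delta)$, and this spacing multiplies the complexity of the class. We ask only that each block of data be representative with constant probability. We then show that the states from which the chain fails to mix form a single small set, shared by all candidates. The time spent in that set is controlled by an operator expansion that uses the Markov property.

\subsection{Our results}

For $\kappa\ge2$ and $\delta\in(0,1/2]$, define the \emph{escape time} and the \emph{burn-in}
\begin{equation}
 H_\tau(\delta)=\sup_{\delta\le\alpha\le1/2}\tau(\alpha)\frac{\log(1/\delta)}{\log(1/\alpha)},
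 \qquad
 m_\tau(\kappa,\delta)=\kappa\,\tau(1/\kappa)\log\frac N\delta+H_\tau(\delta).
 \label{eq:burnin}
\end{equation}
The first term of $m_\tau$ is the time needed for $\log(N/\delta)$ separate visits to a region of mass $1/\kappa$. The second is the time needed to leave a region of any mass $\alpha$, when the chain stays for $\tau(\alpha)$ steps and then re-enters with probability about $\alpha$.

\textbf{Sample complexity.}
Under the hypotheses of \citet[Theorem~1]{kumar2026}, Theorem~\ref{thm:ls} shows that least squares has error at most $16\nu^2\log(2N/\delta)/m$ as soon as $m\ge Cm_\tau(C\kappa,\delta/C)$. The error contains neither $K$ nor $\kappa$, and the burn-in is finite however slowly the processes mix.

\textbf{Lower bound.}
Theorem~\ref{thm:lower} shows that the noise term and both terms of the burn-in are necessary, for every profile. It applies to all estimators, including those that return a velocity outside the class. Table~\ref{tab:rates} lists three consequences.

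\textbf{Heavy tails and misspecification.}
Theorem~\ref{thm:mom} removes both the sub-Gaussian assumption and realizability. After a burn-in of the same form, a median-of-means estimator has error at most $1+\gamma$ times that of the best candidate, plus $C\nu^2\log(N/\delta)/(\gamma m)$.

\begin{table}[ht]
\centering
\begin{tabular}{lll}
\toprule
Mixing & $\tau(\alpha)$ & Minimax trajectory length\\
\midrule
Geometric & $\tau_0\log(e/\alpha)$ & $\nu^2L/\epsilon+\tau_0\,\kappa\log(\kappa)\,L$\\
Stretched exponential, $a>1$ & $\tau_0\log^a(e/\alpha)$ & $\nu^2L/\epsilon+\tau_0\,\kappa\log^a(\kappa)\,L+\tau_0\log^a(1/\delta)$\\
Polynomial, $a>0$ & $\tau_0\,\alpha^{-a}$ & $\nu^2L/\epsilon+\tau_0\,\kappa^{1+a}L+\tau_0\,\delta^{-a}$\\
\bottomrule
\end{tabular}
\caption{Consequences of Corollary~\ref{cor:minimax}, up to constants depending only on $a$. Here $L=\log(N/\delta)$ and $\tau_0\ge2$. In the last row, \eqref{eq:old} has no solution when $a\ge1$.}
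\label{tab:rates}
\end{table}

\subsection{Related work}

We take the model, the least-squares estimator, and the assumptions from \citet{kumar2026}. That mixing can be confined to a burn-in is not our observation. See \citet{nagaraj2020} and \citet{ziemann2023} for linear regression, and \citet{ziemann2022} and \citet{ziemann2024} for general classes. \citet{ziemann2022} treat bounded classes and measure dependence by a matrix of worst-case coefficients. \citet{ziemann2024} allow $\beta$-mixing for weakly sub-Gaussian classes, with a block length $k$ satisfying $(m/k)\beta_k\le\delta$. With this requirement, $\log(N/\delta)$ blocks already take $\tau(\delta)\log(N/\delta)$ transitions. Our bound replaces this product by the sum in \eqref{eq:burnin}, and we prove that the sum is optimal.

Our robust estimator is the minimax median-of-means rule of \citet{lecue2020}, a relative of the tournaments of \citet{lugosi2020}. Our lower bound builds on the unvisited-state argument of \citet{nagaraj2020} and its adaptation to flows by \citet{kumar2026}. Appendix~\ref{app:related} compares our occupation inequality with earlier concentration results.

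\section{Preliminaries and notation}

\paragraph{Notation.}
Bold lowercase letters are vectors, $\norm{\cdot}$ is the Euclidean norm, and $\norm{\mu-\mu'}_{\TV}=\sup_A|\mu(A)-\mu'(A)|$. The letters $c,C$ denote positive universal constants, which we do not optimize. Throughout, $N\ge2$ and $\delta\in(0,1/2]$.

\paragraph{Markov processes and mixing.}
Let $(Z_i)$ be a stationary Markov chain on a standard Borel space, with kernel $P$ and marginal law $\pi$. We extend it to all $i\in\mathbb Z$. Its mixing profile and mixing times are
\[
 \beta_\ell=\E\norm{P^\ell(Z_0,\cdot)-\pi}_{\TV}=\norm{\Law(Z_0,Z_\ell)-\pi\otimes\pi}_{\TV},
 \qquad
 \tau(\alpha)=\min\{\ell\ge1:\beta_\ell\le\alpha\}.
\]
We use two standard facts. Applying a Markov kernel does not increase total variation, so $\beta_\ell$ is nonincreasing. Also, if $J$ consecutive groups of states are separated by time gaps of at least $\ell$, their joint law is within $(J-1)\beta_\ell$ in total variation of the product of their laws \citep{yu1994}. Note that $m_\tau(\kappa,\delta)$ is nondecreasing in $\tau$, $\kappa$, and $1/\delta$.

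\section{Problem and model}

\begin{model}[Stationary training trajectories]\label{model}
The source $(\vx_i)$ and target $(\vy_i)$ are independent stationary Markov chains on $\R^d$. We observe $\vs_i=(\vx_i,\vy_i)$ for $0\le i\le m$. The chain $(\vs_i)$ has kernel $P$, marginal law $\pi$, profile $\beta_\ell\to0$, and mixing times $\tau$. We write $\cF_i=\sigma(\vs_j:j\le i)$.
\end{model}

\citet{kumar2026} use the mixing times of $(\vs_i,\vs_{i+1})$, which lie between $\tau$ and $\tau+1$.

\paragraph{Conditional regression problem.}
For flow time $t\in[0,1]$, put
\[
 \vz_i(t)=(1-t)\vx_{i+1}+t\vy_{i+1},\qquad
 \vh_i(t)=(t,\vz_i(t),\vx_i,\vy_i),\qquad
 \vr_i=\vy_{i+1}-\vx_{i+1}.
\]
Let $(\vh,\vr)=(\vh_0(t),\vr_0)$ for an independent uniform $t$. The population velocity, the noise, and the risk of a velocity $\vv$ are
\[
 \vv^\star(\vh)=\E[\vr\mid\vh],\qquad
 \vxi=\vv^\star(\vh)-\vr,\qquad
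 R(\vv)=\E\norm{\vv(\vh)-\vv^\star(\vh)}^2.
\]
The learner is given a class $\cV$ of at most $N$ measurable velocities. The next two assumptions, together with $\vv^\star\in\cV$, are those of \citet[Theorem~1]{kumar2026}. Their $C_{4\to2}^4$ is our $\kappa$.

\begin{assumption}[Fourth-moment bound]\label{ass:moment}
For some $\kappa\ge1$, each $\vv\in\cV$ satisfies $\E\norm{\vv(\vh)-\vv^\star(\vh)}^4\le\kappa R(\vv)^2<\infty$.
\end{assumption}

\begin{assumption}[Conditional sub-Gaussian noise]\label{ass:subg}
For some $\nu>0$, almost surely, $\E[e^{\ip{\va}{\vxi}}\mid\vh]\le e^{\nu^2\norm{\va}^2/2}$ for all $\va\in\R^d$.
\end{assumption}

\begin{problem}[Minimax trajectory length]\label{prob}
Fix $N$, $\nu>0$, $\epsilon>0$, and a nonincreasing function $\bar\tau:(0,1)\to\{2,3,\dots\}$. A \emph{$\kappa$-instance} is a pair of chains as in Model~\ref{model} with $\tau\le\bar\tau$, together with a class $\cV\ni\vv^\star$, such that Assumptions~\ref{ass:moment} and~\ref{ass:subg} hold. An estimator receives the data, $\cV$, and all these parameters. It may be randomized and may return any measurable velocity. Find the least $m=m^\star(\kappa,\delta)\ge1$ for which some estimator has risk at most $\epsilon$ with probability at least $1-\delta$ on every $\kappa$-instance.
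\end{problem}

\section{Main results}

We begin with the probabilistic inequality behind both upper bounds. We then treat least squares, the lower bound, and the robust estimator. All proofs are in Appendix~\ref{app:proofs}.

\subsection{From one block to a trajectory}

Each candidate has a small set of data blocks on which its empirical loss is misleading. We need the trajectory to spend little time in each of these $N$ sets.

\begin{proposition}[Occupation of small sets]\label{prop:occ}
Let $(Z_i)$ be a stationary Markov chain with marginal law $\pi$ and finite mixing times $\tau$. Let $A_1,\dots,A_N$ be sets with $\pi(A_j)\le2^{-9}$. If
\[
 n\ge\max\big\{64\,\tau(2^{-25})\log(2N/\delta),\ 2^{12}H_\tau(2^{-16}\delta)\big\},
\]
then, with probability at least $1-\delta$, every $j$ satisfies $\sum_{i=0}^{n-1}\one\{Z_i\in A_j\}<n/4$.
\end{proposition}

The number of sets multiplies only the mixing time at a fixed tolerance. Under geometric mixing, $H_\tau(\delta)$ is linear in $\log(1/\delta)$, as it is for independent data.

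\subsection{Velocity estimation from two dependent trajectories}

Write $\ell_i(\vv)=\int_0^1\norm{\vv(\vh_i(t))-\vr_i}^2\dd t$, and let $\widehat{\vv}$ minimize $\sum_{i=0}^{m-1}\ell_i(\vv)$ over $\cV$.

\begin{theorem}[Least squares]\label{thm:ls}
Under Model~\ref{model} and Assumptions~\ref{ass:moment} and~\ref{ass:subg}, suppose that $\vv^\star\in\cV$ and $m\ge Cm_\tau(C\kappa,\delta/C)$. Then, with probability at least $1-\delta$,
\[
 R(\widehat{\vv})\le\frac{16\,\nu^2\log(2N/\delta)}{m}.
\]
\end{theorem}

This contains the earlier theorem up to universal constants. Indeed, if \eqref{eq:old} holds with a large enough constant, then $\delta/(3m)\le\min\{1/(C\kappa),\delta/C\}$. Both terms of $m_\tau(C\kappa,\delta/C)$ are then $O(\kappa K\log(N/\delta))$.

For the converse, we construct a target whose first coordinate is usually idle, but enters rare active periods of prescribed length. Its second coordinate carries information about $\vv^\star$. If the candidates differ only during active periods, the learner must wait for enough of them. If they differ only during idle periods, the learner must wait for a run of active periods to end.

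\begin{theorem}[Lower bound for every profile]\label{thm:lower}
In Problem~\ref{prob}, for every $\kappa\ge2$,
\[
 m^\star(24\kappa,\delta/64)\ge c\Big(\frac{\nu^2}{\epsilon}\log\frac N\delta+m_{\bar\tau}(\kappa,\delta)\Big).
\]
This remains true if we admit only instances with $d=2$, an iid Gaussian source, Gaussian-mixture target transitions, and candidates that are uniformly Lipschitz in $\vz$.
\end{theorem}

Theorems~\ref{thm:ls} and~\ref{thm:lower} together solve Problem~\ref{prob}.

\begin{corollary}[Minimax trajectory length]\label{cor:minimax}
Let $M(\kappa,\delta)=(\nu^2/\epsilon)\log(N/\delta)+m_{\bar\tau}(\kappa,\delta)$. For all $\kappa\ge48$ and $\delta\le1/128$,
\[
 c\,M(\kappa/24,64\delta)\le m^\star(\kappa,\delta)\le C\,M(C\kappa,\delta/C).
\]
\end{corollary}

\begin{remark}[Generated trajectories]
The rollout bound of \citet[Theorem~2]{kumar2026} uses the sample size only to ensure $R(\widehat{\vv})\le\epsilon$. It therefore holds, under its other hypotheses, with the trajectory length given by Theorem~\ref{thm:ls}.
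\end{remark}

\subsection{Heavy tails and misspecification}

Assumption~\ref{ass:subg} conditions on the interpolated point. As \citet{kumar2026} note, tail bounds on the states do not by themselves imply it. An unconditional second moment is enough if we change the estimator.

\begin{assumption}[Noise variance]\label{ass:var}
We have $\E\norm{\vxi}^2<\infty$ and $\E\ip{\vv(\vh)-\vv^\star(\vh)}{\vxi}^2\le\nu^2R(\vv)$ for each $\vv\in\cV$.
\end{assumption}

This holds if $\operatorname{Cov}(\vr\mid\vh)\preceq\nu^2\mathbf I$, and hence under Assumption~\ref{ass:subg}. By Cauchy--Schwarz and Assumption~\ref{ass:moment}, it also holds with $\nu^2=4(\kappa\,\E\norm{\vr}^4)^{1/2}$ whenever the states have finite fourth moments.

Let $n$ be the least odd integer with $n\ge2^{14}\log_2(2^{16}N/\delta)$, and let $B=\lfloor m/n\rfloor$. For $0\le b<n$, block $b$ is $I_b=\{bB,\dots,(b+1)B-1\}$. Define
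\begin{equation}
 \widetilde{\vv}\in\arg\min_{\vv\in\cV}\ \max_{\vv'\in\cV}\ \med_{0\le b<n}\ \frac1B\sum_{i\in I_b}\big(\ell_i(\vv)-\ell_i(\vv')\big).
 \label{eq:mom}
\end{equation}
This rule needs no knowledge of $\tau$, $\kappa$, or $\nu$.

\begin{theorem}[Oracle inequality]\label{thm:mom}
Under Model~\ref{model} and Assumptions~\ref{ass:moment} and~\ref{ass:var}, fix $\gamma\in(0,1]$ and suppose that $m\ge Cm_\tau(C\kappa/\gamma^2,\delta/C)$. Then, with probability at least $1-\delta$,
\[
 R(\widetilde{\vv})\le(1+\gamma)\min_{\vv\in\cV}R(\vv)+\frac{C\nu^2\log(N/\delta)}{\gamma m}.
\]
\end{theorem}

Taking $\gamma=1$ shows that Corollary~\ref{cor:minimax} is unchanged when Assumption~\ref{ass:var} replaces Assumption~\ref{ass:subg}.

\begin{remark}[Infinite classes]
Suppose that $\vv^\star$ lies in a family indexed by $[0,1]^p$ that satisfies Assumptions~\ref{ass:moment} and~\ref{ass:var}. Suppose also that the parametrization is $L_0$-Lipschitz from the maximum norm to $L^2$. A grid of mesh $\sqrt\epsilon/(2L_0)$ then contains a velocity of risk at most $\epsilon/4$. Applying Theorem~\ref{thm:mom} to the grid gives risk $\epsilon$ with $\log N$ replaced by $p\log(2+2L_0/\sqrt\epsilon)$.
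\end{remark}

\section{Conclusion}

The trajectory length needed to learn a conditional velocity is a sum of three costs: averaging the noise, visiting the regions where the candidates differ, and escaping regions where they agree. Each is necessary, and least squares pays no more than their sum. Our constants are large, and we have not shown that the dependence on $\gamma$ in Theorem~\ref{thm:mom} is optimal. We also assume exact minimization of the empirical objectives.

\begin{thebibliography}{99}\small
\bibitem[Adamczak(2008)]{adamczak2008} R.~Adamczak. A tail inequality for suprema of unbounded empirical processes with applications to Markov chains. \emph{Electron. J. Probab.}, 13, 2008.
\bibitem[Berbee(1979)]{berbee1979} H.~Berbee. \emph{Random Walks with Stationary Increments and Renewal Theory}. Mathematisch Centrum, 1979.
\bibitem[Dedecker and Gou\"ezel(2015)]{dedecker2015} J.~Dedecker and S.~Gou\"ezel. Subgaussian concentration inequalities for geometrically ergodic Markov chains. \emph{Electron. Commun. Probab.}, 20, 2015.
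\bibitem[Kumar et~al.(2026)]{kumar2026} S.~Kumar, D.~Nagaraj, S.~Roy, and P.~Sarkar. Conditional flow matching for transport between Markov processes. arXiv:2610.07229, 2026.
\bibitem[Lecu\'e and Lerasle(2020)]{lecue2020} G.~Lecu\'e and M.~Lerasle. Robust machine learning by median-of-means: theory and practice. \emph{Ann. Statist.}, 48, 2020.
\bibitem[Liang et~al.(2015)]{liang2015} T.~Liang, A.~Rakhlin, and K.~Sridharan. Learning with square loss: localization through offset Rademacher complexity. \emph{COLT}, 2015.
\bibitem[Lipman et~al.(2023)]{lipman2023} Y.~Lipman, R.~T.~Q. Chen, H.~Ben-Hamu, M.~Nickel, and M.~Le. Flow matching for generative modeling. \emph{ICLR}, 2023.
\bibitem[Liu et~al.(2023)]{liu2023} X.~Liu, C.~Gong, and Q.~Liu. Flow straight and fast: learning to generate and transfer data with rectified flow. \emph{ICLR}, 2023.
\bibitem[Lovas and Tukora(2026)]{lovas2026} A.~Lovas and M.~Tukora. Robust nonparametric methods for $\alpha$-mixing sequences via median-of-means. arXiv:2610.15974, 2026.
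\bibitem[Lugosi and Mendelson(2020)]{lugosi2020} G.~Lugosi and S.~Mendelson. Risk minimization by median-of-means tournaments. \emph{J. Eur. Math. Soc.}, 22, 2020.
\bibitem[Mendelson(2014)]{mendelson2014} S.~Mendelson. Learning without concentration. \emph{COLT}, 2014.
\bibitem[Merlev\`ede et~al.(2009)]{merlevede2009} F.~Merlev\`ede, M.~Peligrad, and E.~Rio. Bernstein inequality and moderate deviations under strong mixing conditions. \emph{IMS Collections}, 2009. arXiv:1202.4777.
\bibitem[Nagaraj et~al.(2020)]{nagaraj2020} D.~Nagaraj, X.~Wu, G.~Bresler, P.~Jain, and P.~Netrapalli. Least squares regression with Markovian data: fundamental limits and algorithms. \emph{NeurIPS}, 2020.
\bibitem[Nummelin(1978)]{nummelin1978} E.~Nummelin. A splitting technique for Harris recurrent Markov chains. \emph{Z. Wahrsch. Verw. Gebiete}, 43, 1978.
\bibitem[Wolfer and Alquier(2024)]{wolfer2024} G.~Wolfer and P.~Alquier. Optimistic estimation of convergence in Markov chains with the average-mixing time. arXiv:2402.10506, 2024; revised 2026.
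\bibitem[Yu(1994)]{yu1994} B.~Yu. Rates of convergence for empirical processes of stationary mixing sequences. \emph{Ann. Probab.}, 22, 1994.
\bibitem[Ziemann and Tu(2022)]{ziemann2022} I.~Ziemann and S.~Tu. Learning with little mixing. arXiv:2206.08269, 2022.
\bibitem[Ziemann et~al.(2023)]{ziemann2023} I.~Ziemann, S.~Tu, G.~J. Pappas, and N.~Matni. The noise level in linear regression with dependent data. arXiv:2305.11165, 2023.
\bibitem[Ziemann et~al.(2024)]{ziemann2024} I.~Ziemann, S.~Tu, G.~J. Pappas, and N.~Matni. Sharp rates in dependent learning theory: avoiding sample size deflation for the square loss. arXiv:2402.05928, 2024.
\end{thebibliography}

\appendix

\section{Proofs}\label{app:proofs}

\subsection{Occupation of small sets}

In this subsection $(Z_i)$ is a stationary Markov chain with kernel $P$ and marginal law $\pi$, and $\norm{\cdot}_p$ is the norm of $L^p(\pi)$. Lemma~\ref{lem:skeleton} bounds the visits to one set along an arithmetic progression. Lemma~\ref{lem:oneset} passes to consecutive times and an arbitrary profile. We then reduce $N$ sets to one.

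\begin{lemma}[Exponential moment along a progression]\label{lem:skeleton}
Let $k,r\ge1$ be integers. If $\pi(\cB)\le2^{-16}$ and $\beta_{ak}\le2^{-16a}$ for $1\le a\le r$, then
\[
 \E\,2^{\sum_{j=1}^r\one\{Z_{jk}\in\cB\}}\le2^{r/32}.
\]
\end{lemma}

\begin{proof}
We dominate the weighted kernel by a sum of two operators. Powers of the first are small from $L^\infty$ to $L^1$, and the second maps $L^1$ back to $L^\infty$.

Put $\eta=2^{-8}$, $\Pi f=\pi(f)$, and $\mathsf D=P^k-\Pi$. These operators act on $L^\infty(\pi)$ by stationarity. Since $P\Pi=\Pi P=\Pi$, we have $\mathsf D^a=P^{ak}-\Pi$ for $a\ge1$. Hence
\begin{equation}
 \norm{\mathsf D^af}_1\le2\beta_{ak}\norm f_\infty\le2\eta^{2a}\norm f_\infty,\qquad1\le a\le r.
 \label{eq:D}
\end{equation}
Let $\rho(z,z')\in[0,1]$ be the density, with respect to $\pi\otimes\pi$, of the minimum of the measures $\Law(Z_0,Z_k)$ and $\pi\otimes\pi$. Its integral is $1-\beta_k$. For $f\ge0$, we have $P^kf(z)\ge\int\rho(z,z')f(z')\pi(\dd z')$ for almost every $z$. Define
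\[
 \mathsf Gf(z)=\int\big(2-\rho(z,z')\one\{z'\notin\cB\}\big)f(z')\,\pi(\dd z').
\]
With $w=1+\one_{\cB}$, every bounded $f\ge0$ satisfies
\[
 0\le P^k(wf)=2P^kf-P^k(\one_{\cB^c}f)\le(2\mathsf D+\mathsf G)f.
\]
In particular, $2\mathsf D+\mathsf G$ is a positive operator. The Markov property and induction give
\begin{equation}
 \E\prod_{j=1}^rw(Z_{jk})\le\pi\big((2\mathsf D+\mathsf G)^r1\big).
 \label{eq:words}
\end{equation}

The density of $\mathsf G$ lies in $[1,2]$, so $\norm{\mathsf Gf}_\infty\le2\norm f_1$. The density of $\mathsf G-\Pi$ lies in $[0,1]$ and has integral at most $\beta_k+\pi(\cB)\le2\eta^2$. Its Hilbert--Schmidt norm is therefore at most $2\eta$, so $\norm{\mathsf Gf}_2\le(1+2\eta)\norm f_2$. Set $\norm f_*=\max\{\norm f_2,\norm f_\infty/2\}$. These bounds and \eqref{eq:D} yield, for $1\le a\le r$,
\[
 \norm{\mathsf Gf}_*\le(1+2\eta)\norm f_*,\qquad
 \norm{\mathsf G(2\mathsf D)^af}_*\le2\norm{(2\mathsf D)^af}_1\le8(2\eta^2)^a\norm f_*\le\eta^a\norm f_*.
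\]
Expand the power in \eqref{eq:words} into words in the letters $2\mathsf D$ and $\mathsf G$. A word whose leftmost letter is $2\mathsf D$ contributes zero, because $\pi(\mathsf Df)=0$. Every other word is a product of factors $\mathsf G(2\mathsf D)^a$ with $0\le a<r$. Since $\norm1_*=1$ and $|\pi(f)|\le\norm f_*$, a word with $j$ letters $2\mathsf D$ contributes at most $\eta^j(1+2\eta)^{r-j}$. The sum over words is at most $(1+3\eta)^r\le2^{r/32}$.
\end{proof}

\begin{lemma}[Occupation of one set]\label{lem:oneset}
Suppose that $\pi(\cB)\le2^{-16}$, $0<\delta'\le2^{-16}$, and $n\ge2^{12}H_\tau(\delta')$. Then
\[
 \Pp\Big(\sum_{i=0}^{n-1}\one\{Z_i\in\cB\}>\frac{3n}{16}\Big)\le2^{15}\delta'.
\]
\end{lemma}

\begin{proof}
We apply Lemma~\ref{lem:skeleton} to a fixed number of separated progressions, and then average over their translates.

Write $H=H_\tau(\delta')$ and $\Lambda=\log_2(1/\delta')\ge16$. The choices $\alpha=1/2$ and $\alpha=\delta'$ in \eqref{eq:burnin} show that $H\ge\max\{\Lambda,\tau(\delta')\}$. Set $r=\lfloor\Lambda/16\rfloor\ge\Lambda/32$ and $k=\lceil16H/\Lambda\rceil$. For $1\le a\le r$, the tolerance $2^{-16a}$ lies in $[\delta',1/2]$, so
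\[
 \tau(2^{-16a})\le16aH/\Lambda\le ak.
\]
Thus Lemma~\ref{lem:skeleton} applies. Also $rk\le H+r\le2H$.

Let $W=rk+\tau(\delta')\le3H$, $J=2^{10}$, and $I=\{bW+jk:0\le b<J,\ 0\le j<r\}$. Define
\[
 F_s=\frac1{rJ}\sum_{i\in I}\one\{Z_{s+i}\in\cB\},\qquad s\in\mathbb Z.
\]
The $J$ progressions in $I$ are separated by at least $\tau(\delta')$, so their joint law is within $(J-1)\delta'$ of the product law. Lemma~\ref{lem:skeleton} and Markov's inequality under the product law give
\[
 \Pp(F_s>1/16)\le2^{rJ/32-rJ/16}+(J-1)\delta'=2^{-32r}+(J-1)\delta'\le J\delta'.
\]
Consider the shifts $-JW\le s<n$. There are at most $2n$ of them, and each $i\in\{0,\dots,n-1\}$ belongs to $s+I$ for exactly $rJ$ of them. Therefore
\[
 \sum_{i=0}^{n-1}\one\{Z_i\in\cB\}\le\sum_sF_s\le\frac n8+\#\{s:F_s>1/16\}.
\]
The last count has mean at most $2nJ\delta'$, so it exceeds $n/16$ with probability at most $32J\delta'=2^{15}\delta'$.
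\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:occ}]
Let $K=\tau(2^{-25})$ and $\cB=\{z:\norm{P^K(z,\cdot)-\pi}_{\TV}>2^{-9}\}$. Markov's inequality gives $\pi(\cB)\le2^{-16}$. By Lemma~\ref{lem:oneset} with $\delta'=2^{-16}\delta$, with probability at least $1-\delta/2$, at most $3n/16$ of $Z_0,\dots,Z_{n-1}$ lie in $\cB$.

Fix $j$ and set $X_i=\one\{Z_i\notin\cB,\ Z_{i+K}\in A_j\}$. Since $P^K(z,A_j)\le2^{-8}$ for $z\notin\cB$,
\[
 \E[e^{X_i}\mid Z_l,\ l\le i]\le1+(e-1)2^{-8}\le e^{1/128}.
\]
Successive conditioning shows that the sum of $X_i-1/128$ over the indices $0\le i<n$ in one residue class modulo $K$ has exponential moment at most one. Averaging the $K$ classes and using convexity gives
\[
 \E\exp\Big(\frac1K\sum_{i=0}^{n-1}\Big(X_i-\frac1{128}\Big)\Big)\le1.
\]
By a union bound, with probability at least $1-\delta/2$, every $j$ satisfies $\sum_{i=0}^{n-1}X_i\le n/128+K\log(2N/\delta)$.

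A visit to $A_j$ occurs in the first $K$ steps, or occurs $K$ steps after a visit to $\cB$, or is counted by some $X_i$. On the two events above, the number of visits is thus at most
\[
 K+\frac{3n}{16}+\frac n{128}+K\log\frac{2N}\delta\le\frac{3n}{16}+\frac n{128}+\frac n{32}<\frac n4.\qedhere
\]
\end{proof}

\subsection{Dependent velocity estimation}

Lemma~\ref{lem:block} controls one block in expectation. Lemma~\ref{lem:good} combines it with Proposition~\ref{prop:occ}, and both upper bounds follow. For a fixed $\vv\in\cV$, write $\vg_i(t)=\vv(\vh_i(t))-\vv^\star(\vh_i(t))$ and $\vxi_i(t)=\vv^\star(\vh_i(t))-\vr_i$. Define
\[
 Q_i(\vv)=\int_0^1\norm{\vg_i(t)}^2\dd t,\qquad
 M_i(\vv)=\int_0^1\ip{\vg_i(t)}{\vxi_i(t)}\dd t.
\]
Then $\ell_i(\vv)-\ell_i(\vv^\star)=Q_i(\vv)+2M_i(\vv)$. Let $\overline Q_b(\vv)$ and $\overline M_b(\vv)$ denote the averages over $i\in I_b$.

\begin{lemma}[Moments of one block]\label{lem:block}
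Under Assumptions~\ref{ass:moment} and~\ref{ass:var}, for every $\vv\in\cV$ and integer $K\ge1$,
\[
 \E\big|\overline Q_b(\vv)-R(\vv)\big|\le R(\vv)\Big(\sqrt{3\kappa K/B}+\sqrt{2\kappa\beta_K}\Big),
 \qquad
 \E\,\overline M_b(\vv)^2\le\frac{\nu^2R(\vv)}B.
\]
\end{lemma}

\begin{proof}
We omit the argument $\vv$. We have $\E Q_i=R$, and Jensen's inequality gives $\E Q_i^2\le\kappa R^2$. Let $f(\vs)=\E[Q_0\mid\vs_0=\vs]\ge0$, so that $\E[Q_i\mid\cF_{i-K}]=P^Kf(\vs_{i-K})$. The variable $Q_i-P^Kf(\vs_{i-K})$ is $\cF_{i+1}$-measurable and has second moment at most $\kappa R^2$. Two such variables are orthogonal when their indices differ by more than $K$. Their block average therefore has second moment at most $(2K+1)\kappa R^2/B$.

For $u>0$, split $f=\min\{f,u\}+(f-u)_+$ and use $(f-u)_+\le f^2/(4u)$ to obtain
\[
 \E|P^Kf(\vs_0)-R|\le u\beta_K+2\pi\big((f-u)_+\big)\le u\beta_K+\frac{\kappa R^2}{2u}.
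\]
The infimum over $u$ is $R\sqrt{2\kappa\beta_K}$. The triangle inequality proves the first claim.

The input $\vh_i(t)$ contains $\vs_i$, and $\E[\vxi\mid\vh]=\mathbf 0$. Thus $\E[M_i\mid\cF_i]=\E[M_i\mid\vs_i]=0$, and the $M_i$ are orthogonal. Jensen's inequality and Assumption~\ref{ass:var} give $\E M_i^2\le\nu^2R$, which proves the second claim.
\end{proof}

Let $n$ and $B$ be as in \eqref{eq:mom}. For $\eta\in(0,1/4]$, call block $b$ \emph{$\eta$-good} for $\vv$ if
\begin{equation}
 |\overline Q_b(\vv)-R(\vv)|\le\eta R(\vv)
 \quad\text{and}\quad
 \overline M_b(\vv)^2\le2^{10}\nu^2R(\vv)/B.
 \label{eq:good}
\end{equation}

\begin{lemma}[Most blocks are good]\label{lem:good}
Under Assumptions~\ref{ass:moment} and~\ref{ass:var}, set $\kappa'=2^{24}\kappa/\eta^2$ and $\delta'=2^{-16}\delta$. If $m\ge2^{16}m_\tau(\kappa',\delta')$, then $nB\ge0.99m$. Moreover, with probability at least $1-\delta$, every $\vv\in\cV$ has more than $3n/4$ blocks that are $\eta$-good.
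\end{lemma}

\begin{proof}
Put $K=\tau(1/\kappa')$. Since $n\le2^{15}\log(N/\delta')$, we have $m/n\ge2\kappa'K$. Hence $B\ge\kappa'K\ge2^{28}$ and $nB\ge0.99m$. Lemma~\ref{lem:block} gives
\[
 \E|\overline Q_b(\vv)-R(\vv)|\le4R(\vv)\sqrt{\kappa/\kappa'}=2^{-10}\eta R(\vv).
\]
By Markov's inequality, each condition in \eqref{eq:good} fails with probability at most $2^{-10}$. If $R(\vv)=0$, both hold almost surely.

The blocks $Z_b=(\vs_{bB},\dots,\vs_{(b+1)B})$ form a stationary Markov chain. The blocks that are not $\eta$-good for $\vv$ form a set of stationary mass at most $2^{-9}$. The profile of $(Z_b)$ at lag $\ell\ge2$ is at most $\beta_{(\ell-1)B}$, so its mixing times satisfy $\tau_Z(\alpha)\le1+\lceil\tau(\alpha)/B\rceil$. Because $B\ge K\ge\tau(2^{-25})$, we get $\tau_Z(2^{-25})\le2$. Also
\[
 2^{12}H_{\tau_Z}(\delta')\le2^{13}\log_2(1/\delta')+2^{12}H_\tau(\delta')/B\le n/2+n/2,
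\]
by the definition of $n$ and the bound $nB\ge m/2\ge2^{15}H_\tau(\delta')$. Finally, $n\ge128\log(2N/\delta)$. Proposition~\ref{prop:occ} applied to $(Z_b)$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ls}]
We bound the empirical error by a martingale offset argument, as in \citet{ziemann2022}, and then use the good blocks to pass to the risk. For a fixed $\vv$, let
\[
 \phi_i(t)=-\frac{\ip{\vg_i(t)}{\vxi_i(t)}}{2\nu^2}-\frac{\norm{\vg_i(t)}^2}{8\nu^2}.
\]
For an independent uniform $t$, Assumption~\ref{ass:subg} gives $\E[e^{\phi_i(t)}\mid\vh_i(t)]\le1$. Since $\vh_i(t)$ contains $\vs_i$, Jensen's inequality and the Markov property give
\[
 \E\Big[\exp\int_0^1\phi_i(t)\dd t\ \Big|\ \cF_i\Big]\le\E\Big[\int_0^1e^{\phi_i(t)}\dd t\ \Big|\ \vs_i\Big]\le1.
\]
Iterate over $0\le i<m$, apply Markov's inequality, and take a union bound. With probability at least $1-\delta/2$,
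\[
 \sum_{i=0}^{m-1}\big(-4M_i(\vv)-Q_i(\vv)\big)\le8\nu^2\log(2N/\delta)\qquad\text{for all }\vv\in\cV.
\]
Since $\vv^\star\in\cV$, the minimizer satisfies $\sum_i(Q_i(\widehat{\vv})+2M_i(\widehat{\vv}))\le0$. Adding twice this inequality yields $\sum_iQ_i(\widehat{\vv})\le8\nu^2\log(2N/\delta)$.

Assumption~\ref{ass:subg} implies Assumption~\ref{ass:var}. For large $C$, Lemma~\ref{lem:good} therefore applies with $\eta=1/4$ and with $\delta/2$ in place of $\delta$. The $Q_i$ are nonnegative, so with probability at least $1-\delta/2$,
\[
 \sum_{i=0}^{m-1}Q_i(\vv)\ge\frac{3n}4\cdot\frac{3B}4R(\vv)\ge\frac m2R(\vv)\qquad\text{for all }\vv\in\cV.
\]
The theorem follows on the intersection of the two events.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mom}]
Work on the event of Lemma~\ref{lem:good} with $\eta=\gamma/10$. Put $a=2\eta$ and $\zeta=2^{10}\nu^2/(\eta B)$. On a block that is $\eta$-good for $\vv$, we have $2|\overline M_b(\vv)|\le\eta R(\vv)+\zeta$, and so
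\[
 |\overline Q_b(\vv)+2\overline M_b(\vv)-R(\vv)|\le aR(\vv)+\zeta.
\]
Any two candidates share more than $n/2$ good blocks. The median $T(\vv,\vv')$ in \eqref{eq:mom} thus satisfies
\[
 |T(\vv,\vv')-R(\vv)+R(\vv')|\le aR(\vv)+aR(\vv')+2\zeta.
\]
Let $\vv^\circ$ minimize $R$ over $\cV$, with value $R^\circ$. The definition of $\widetilde{\vv}$ gives
\[
 (1-a)R(\widetilde{\vv})-(1+a)R^\circ-2\zeta\le T(\widetilde{\vv},\vv^\circ)\le\max_{\vv'\in\cV}T(\vv^\circ,\vv')\le2aR^\circ+2\zeta.
\]
Since $a=\gamma/5\le1/5$, we conclude that $R(\widetilde{\vv})\le(1+\gamma)R^\circ+5\zeta$. Finally, $1/B\le2n/m\le C\log(N/\delta)/m$.
\end{proof}

\subsection{The sample-size lower bound}

Lemma~\ref{lem:reduction} embeds a testing problem driven by a finite Markov chain into Problem~\ref{prob}. We then choose one testing problem for each of the three terms.

\begin{lemma}[Reduction to testing]\label{lem:reduction}
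Let $(S_i)$ be a stationary Markov chain on a finite set $\mathcal S$, with marginal law $\mu$ of full support and mixing times at most $\bar\tau-1$. Let $\Theta$ be a set of at most $N$ functions $\mathcal S\to\{0,1\}$. Put $\sigma=\nu/\sqrt2$. Suppose that $p,\lambda>0$ satisfy $p\lambda\min\{\lambda/2,\sigma\}>10\epsilon$ and that, for all distinct $\theta,\theta'\in\Theta$,
\begin{equation}
 \Pp\big(\theta(S_0)\ne\theta'(S_0)\big)\ge\frac3{\kappa_0},\qquad
 \Pp\big(\theta(S_{-1})=\theta'(S_{-1}),\ \theta(S_0)\ne\theta'(S_0)\big)\ge p.
 \label{eq:sep}
\end{equation}
Let $m=m^\star(\kappa_0,\delta_0)$ and $U_i=\lambda\theta(S_{i-1})+\sigma\zeta_i$, where the $\zeta_i$ are iid standard Gaussian variables independent of $(S_i)$. Then some randomized test recovers each $\theta\in\Theta$ from $(S_{-1:m},U_{0:m})$ with probability at least $1-2\delta_0$.
\end{lemma}

\begin{proof}
We construct a $\kappa_0$-instance for each $\theta$, and show that no velocity is accurate in two of them.

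\emph{Construction.} Replace the transition matrix $\mathbf P$ of $(S_i)$ by the positive matrix $\mathbf P'=(1-\eta)\mathbf P+\eta\one\mu^\top$. This preserves $\mu$ and multiplies $\beta_\ell$ by $(1-\eta)^\ell$. It preserves \eqref{eq:sep} with $p'=(1-\eta)p$ in place of $p$. It changes the law of $(S_{-1:m},U_{0:m})$ by at most $(m+1)\eta$ in total variation. Choose $\eta>0$ so that $(m+1)\eta\le\delta_0$ and $p'\lambda\min\{\lambda/2,\sigma\}>10\epsilon$. It suffices to find a test with error at most $\delta_0$ for the modified chain.

Choose distinct points $e_s\in[0,\nu]$ for $s\in\mathcal S$, and let $\iota(a)$ be the index of the point nearest to $a\in\R$. Let $\mathbf M$ be the stochastic matrix whose row $s$ is the law of $\iota(e_s+\sigma_0\zeta_0)$. It tends to the identity as $\sigma_0\to0$. For a small $\sigma_0\in(0,\nu/2]$, the matrix $\mathbf W=\mathbf P'\mathbf M^{-1}$ therefore has positive entries and unit row sums. Draw $S_{-1}\sim\mu$ and, for $i\ge0$, draw
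\[
 A_i\sim\sum_{s\in\mathcal S}W_{S_{i-1},s}\,\Normal(e_s,\sigma_0^2),\qquad S_i=\iota(A_i).
\]
Then $(S_i)$ has transition matrix $\mathbf W\mathbf M=\mathbf P'$. Take $\vy_i=(A_i,U_i)$ and an independent iid source $\vx_i\sim\Normal(\mathbf0,\operatorname{diag}(\sigma_0^2,\sigma^2))$. The pair $\vs_i$ is drawn from $S_{i-1}$ by a fixed kernel, and it determines $S_i$. Hence $(\vs_i)$ is a stationary Markov chain. Its profile at lag $\ell\ge2$ is at most that of $(S_i)$ at lag $\ell-1$, so $\tau\le\bar\tau$.

\emph{Assumptions.} Write $d_t=(1-t)^2+t^2\ge1/2$ and $\omega_t=(1-t)/d_t$. Then $\omega_t^2\le2$, $\int_0^1\omega_t^2\dd t=\pi/4$, and $\omega_t\ge1$ for $t\le1/2$. For independent $X\sim\Normal(0,b^2)$ and $Y\sim\Normal(e,b^2)$, Gaussian conditioning, as in \citet[Appendix~B]{kumar2026}, gives
\[
 \Law\big(Y-X\mid(1-t)X+tY=z\big)=\Normal\Big(\frac{2t-1}{d_t}z+\omega_te,\ \frac{b^2}{d_t}\Big).
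\]
The two coordinates of a transition are independent given $\vs_0$, and they remain independent given $\vh$. Let $E$ be the mixture center used to draw $A_1$. The population velocity is
\[
 \vv_\theta(\vh)=\frac{2t-1}{d_t}\vz+\omega_t\big(\E[E\mid t,z_1,S_0],\ \lambda\theta(S_0)\big).
\]
Set $\cV=\{\vv_\theta:\theta\in\Theta\}$. The conditional mean of $E$ has derivative $t\operatorname{Var}(E\mid t,z_1,S_0)/(\sigma_0^2d_t)$ in $z_1$. This is bounded, so the candidates are uniformly Lipschitz in $\vz$.

Given $\vh$, the second noise coordinate is Gaussian with variance at most $2\sigma^2=\nu^2$. The first is the sum of a Gaussian with variance at most $\nu^2/2$ and an independent centered variable whose range has length at most $\sqrt2\nu$. Hoeffding's lemma gives Assumption~\ref{ass:subg}. Next, $\norm{\vv_\theta(\vh)-\vv_{\theta'}(\vh)}=\lambda\omega_t\one\{\theta(S_0)\ne\theta'(S_0)\}$. Its fourth moment divided by its squared second moment is at most $(8/\pi)/\Pp(\theta(S_0)\ne\theta'(S_0))\le\kappa_0$. This gives Assumption~\ref{ass:moment}.

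\emph{Separation.} Let $R_\theta$ denote risk in instance $\theta$. Fix $\theta\ne\theta'$ and $t\le\min\{1/2,\sigma/\lambda\}$. On the second event in \eqref{eq:sep}, the variables $(\vs_0,z_1)$ have the same law in both instances. Given these variables and the event, $z_2$ is Gaussian with variance $\sigma^2d_t$, and its two means differ by $t\lambda\le\sigma$. Its two laws thus have total variation distance at most $1/\sqrt\pi<3/5$. At each such input, any $\va\in\R^2$ satisfies $\norm{\va-\vv_\theta}^2+\norm{\va-\vv_{\theta'}}^2\ge\lambda^2/2$. Integrating over the common part of the two input laws shows that every velocity $\vv$ satisfies
\[
 R_\theta(\vv)+R_{\theta'}(\vv)\ge p'\min\Big\{\frac12,\frac\sigma\lambda\Big\}\cdot\frac25\cdot\frac{\lambda^2}2>2\epsilon.
\]
The law of $(\vx_{0:m},A_{0:m})$ given $(S_{-1:m},U_{0:m})$ does not depend on $\theta$. The test simulates these variables, runs the estimator, and returns the unique $\theta$ for which the output has risk at most $\epsilon$, if there is one. Its error is at most $\delta_0$.
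\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $m=m^\star(24\kappa,\delta/64)$, $L=\log(N/\delta)$, and $k=\lfloor\log_2N\rfloor$. We apply Lemma~\ref{lem:reduction} three times with $\kappa_0=24\kappa$. Each application gives a test with error at most $\delta/32$.

\emph{A chain with rare active periods.} Fix $\alpha\in(0,1/2]$, and set $T=\bar\tau(\alpha)-1\ge\bar\tau(\alpha)/2$ and $q=\alpha/(2T)$. At each integer time $i$, independently, an arrival occurs with probability $q$ and carries a uniform mark $\vw_i\in\mathbb F_2^k$. Let $S_i=(a,\vw_{i-a})$ if the latest arrival up to time $i$ occurred at $i-a$ with $0\le a<T$. Call such states \emph{active}. Otherwise let $S_i=\star$.

This is a stationary Markov chain, and $\Pp(S_0\ne\star)=1-(1-q)^T\in[\alpha/4,\alpha/2]$. Its profile vanishes at lags $\ell\ge T$, since $S_0$ and $S_\ell$ then depend on disjoint sets of times. At every lag the profile is at most $\alpha$, since the joint law and the product law both give $(\star,\star)$ mass at least $1-\alpha$. Its mixing time is thus $1$ at tolerances at least $\alpha$, and at most $T$ at smaller tolerances. Both values are at most $\bar\tau-1$ at the tolerance concerned.

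\emph{The visiting term.} Take $\alpha=1/\kappa$. For $\vu\in\mathbb F_2^k$, let $\theta_{\vu}(\star)=0$ and $\theta_{\vu}(a,\vw)=\ip{\vu}{\vw}\bmod2$. Distinct functions differ with probability at least $\alpha/8=3/\kappa_0$. The second condition in \eqref{eq:sep} holds for some $p>0$, because $\star$ can be followed by any mark. Lemma~\ref{lem:reduction} applies for large $\lambda$.

The means of $U_{0:m}$ depend on $\vu$ only through its inner products with the marks that arrive at times $-T,\dots,m-1$. Let $V$ be the number of these arrivals. If $V<k$, some nonzero vector is orthogonal to all their marks. Under a uniform prior on $\vu$, the posterior is then invariant under translation by that vector, and every test errs with conditional probability at least $1/2$. Therefore $\Pp(V<k)\le\delta/16$.

It follows that $\E V\ge k/2$. Since $e^{-2\E V}\le(1-q)^{m+T}=\Pp(V=0)$, it also follows that $\E V\ge\frac12\log(16/\delta)\ge1$. Together with $k\ge\frac12\log N$, these bounds give $\E V\ge L/8$. Now $\E V=mq+\alpha/2$, so $mq\ge\E V/2\ge L/16$. Hence
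\begin{equation}
 m\ge\frac1{16}\,\kappa\,\bar\tau(1/\kappa)\,L.
 \label{eq:low1}
\end{equation}

\emph{The escape term.} Take any $\alpha\in[\delta,1/2]$ and $\Theta=\{0,\one_{\{\star\}}\}$. The two functions differ with probability at least $3/4$, and an active state can be followed by $\star$. Lemma~\ref{lem:reduction} again applies for large $\lambda$. The two data laws agree on the event that $S_{-1},\dots,S_{m-1}$ are all active, so this event has probability at most $\delta/16$.

Let $b=\lceil T/2\rceil$. Cover $\{-1,\dots,m-1\}$ by $j=\lceil(m+1)/b\rceil$ consecutive intervals of $b$ integers. An interval starting at $i$ is entirely active if there is an arrival in $\{i-b+1,\dots,i\}$, because $2b-2<T$. These $j$ events are independent, and each has probability $1-(1-q)^b\ge qb/2\ge\alpha/8$. Thus $(\alpha/8)^j\le\delta/16$. Since $\alpha\ge\delta$, this forces $j\ge2$. Since $\alpha/8\ge\alpha^4$, it also forces $4j\ge\log(1/\delta)/\log(1/\alpha)$. Finally, $m\ge(j-1)b\ge j\bar\tau(\alpha)/8$. Taking the supremum over $\alpha$ gives
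\begin{equation}
 m\ge\frac1{32}H_{\bar\tau}(\delta).
 \label{eq:low2}
\end{equation}

\emph{The noise term.} If $\epsilon>\nu^2/50$, then \eqref{eq:low1} already gives $m\ge L/4\ge\nu^2L/(200\epsilon)$. Otherwise let $(S_i)$ be iid uniform on $\mathbb F_2^k$, with $\theta_{\vu}(\vw)=\ip{\vu}{\vw}\bmod2$. Lemma~\ref{lem:reduction} applies with $p=1/4$ and $\lambda=10\sqrt\epsilon\le2\sigma$. Write $\Pp_{\vu}$ for the law of the test's data. For $\vu\ne\mathbf0$,
\[
 D_{\rm KL}(\Pp_{\vu}\Vert\Pp_{\mathbf0})=\frac{(m+1)\lambda^2}{4\sigma^2}\le\frac{100\,m\epsilon}{\nu^2}.
\]
Under $\Pp_{\mathbf0}$, some $\vu\ne\mathbf0$ is returned with probability at most $\delta/(32(2^k-1))\le\delta/(8N)$. Under $\Pp_{\vu}$, it is returned with probability at least $1/2$. By data processing, the divergence is at least $\frac12\log(8N/\delta)-\log2\ge L/2$. Hence $m\ge\nu^2L/(200\epsilon)$ in this case too. Averaging this bound with \eqref{eq:low1} and \eqref{eq:low2} proves the theorem. Every instance used has the additional properties in its statement, by the construction in Lemma~\ref{lem:reduction}.
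\end{proof}

\section{Further comparisons with prior work}\label{app:related}

\subsection{Concentration under mixing}

For bounded, geometrically strongly mixing sequences of length $n$, \citet[Corollary~12]{merlevede2009} bound deviations of order $n$ with an exponent of order $n/\log n$. \citet[Lemma~2.1]{wolfer2024} give deviation bounds in terms of the stationary-average mixing time, and note that blocking costs extra logarithms in the confidence. For geometrically ergodic chains, \citet{adamczak2008} and \citet{dedecker2015} prove sub-Gaussian bounded-difference inequalities, with constants that depend on regeneration or small-set properties of the chain. Proposition~\ref{prop:occ} concerns only deviations of constant size, but it covers every profile with universal constants, as a minimax statement requires. Separating the common part of $P^k$ and $\pi$ in Lemma~\ref{lem:skeleton} is in the spirit of \citet{nummelin1978} and \citet{berbee1979}.

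\subsection{Statistical error and dependence}

The separate treatment of the quadratic and noise terms follows \citet{mendelson2014}, and the offset argument goes back to \citet{liang2015}. We combine residue classes in Proposition~\ref{prop:occ} in the same way as \citet{kumar2026}. Median-of-means methods have also been applied to mixing sequences, for example by \citet{lovas2026}. The contribution of Theorem~\ref{thm:mom} is that the rule needs no mixing information and still attains the minimax trajectory length.

\end{document}
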